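\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Exactly Achieving Capacity of PIR with Private Side Information
Needs Exponential Sub-packetization Unless the Servers Outnumber the
Side Information Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the message length needed for Private Information Retrieval with
Private Side Information (PIR-PSI). Here $K$ messages of $L$ symbols from
$\F_q$ are replicated on $N\geq 2$ non-colluding servers. A user holding
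$M\leq K-2$ of them retrieves another one, in one round and without error,
while hiding all $M+1$ indices. The capacity $R$ for long messages is known.
Erhili and Heidarzadeh attained it with $L=N-1$ when $N\geq M+1$. They left
open the case $N\leq M$, for which the known scheme has $L=N^K$ and a field of
exponential size. We prove that their condition is the exact threshold. For
fixed $q$ and fixed $N\leq M$, every scheme of rate exactly $R$, linear or
not, has $L\geq\lambda^{K-o(K)}$ for an explicit $\lambda>N/2$, and
$\lambda\geq N^{1-2/M}$ when $N<M$. In the other direction, for every fixed
$N$, $M$, and $q$ we construct schemes of rate $R$ with
$L=\lceil N^{1-1/(M+1)}\rceil^{K+o(K)}$. When $N\geq M+1$ and the field has
characteristic at least $K$, we determine all lengths at which $R$ is attained.
\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) lets a user fetch one of $K$ messages from
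$N$ replicated servers without telling any server which one is
wanted~\cite{CGKS}. Sun and Jafar found the best download rate using messages
of $N^K$ symbols~\cite{SJ}, and then reduced this length to
$N^{K-1}$~\cite{SJlength}. Tian, Sun, and Chen~\cite{TSC} showed that $N-1$
symbols suffice when the download is measured in expectation, and that this is
optimal among uniformly decomposable codes. For colluding servers, bounds on
the message length are known for linear codes~\cite{ZX}, and arbitrary
collusion patterns were considered in~\cite{DPKK}.

Kadhe \emph{et al.}~\cite{KGHES} introduced the setting in which the user
already holds $M$ messages whose indices are unknown to the servers. When
these indices must be hidden jointly with the index of the demand, the problem
is called PIR with Private Side Information (PIR-PSI). This is the problem we
consider.

Chen, Wang, and Jafar~\cite{CWJ} proved that no PIR-PSI scheme has rate above
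$R=(1+1/N+\dots+1/N^{K-M-1})^{-1}$. They attained $R$ with messages of
$L=N^K$ symbols over a field of size exponential in $K$. Krishnan and
Harshan~\cite{KH} gave binary schemes of lower rate for $N=M=2$. Erhili and
Heidarzadeh~\cite[Theorem~1]{EH} then proved that $R$ is attained over every
field whenever
\begin{equation}\label{eq:EH}
N\geq M+1\qquad\text{and}\qquad N-1\mid L .
\end{equation}
They left open what happens for short messages when either condition fails,
and reported one instance, $(N,K,M,L,q)=(2,4,2,1,2)$, with capacity below $R$.
The later scheme of Huangfu and Bai~\cite{HB} also has $L=N-1$ and allows
leakage, but it protects the side information only for $M=1$. We are not aware
of an earlier lower bound on $L$ for PIR-PSI that grows with $K$.

In this work, we treat both cases left open by~\eqref{eq:EH}. For fixed
$N\leq M$ and a fixed field, we show that every one-round, zero-error scheme
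of rate $R$ has $L$ exponential in $K$. We also construct schemes for all
parameters. The bases of the resulting lower and upper bounds differ by a
factor less than $2$, and by at most $N^{2/M}$ when $N<M$. For $N\geq M+1$ and
prime $q$, we show that $N-1\mid L$ is necessary as long as $L<N^{K-M-1}$, and
we find all possible lengths when also $q\geq K$. The converse results allow
nonlinear answers of variable length.

\section{Problem Setup}
We write $[i]=\{1,\dots,i\}$ and $[i:j]=\{i,\dots,j\}$. Throughout, $N\geq2$,
$M\geq1$, and $K\geq M+2$. (For $K=M+1$, the user simply downloads the sum of
all messages.) Let $q=p^e$ with $p$ prime, and put
\[
d:=K-M-1,\qquad \Lambda:=eL .
\]
Thus $\Lambda$ is the message length in $p$-ary symbols.

Each of $N$ servers stores independent messages $X_1,\dots,X_K$, uniform on
$\F_q^L$. We write $X_T=(X_i)_{i\in T}$ and $X=X_{[K]}$. The user knows $X_S$
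for an $M$-subset $S\subset[K]$ and wants $X_W$ for some $W\notin S$. The pair
$(W,S)$ is uniform and independent of $X$. The other $d$ messages are the
\emph{interference messages}.

From $(W,S,X_S)$ and private randomness, the user generates queries
$Q_1,\dots,Q_N$. Server $n$ returns an answer $A_n$, which is a function of
$Q_n$ and $X$. The \emph{privacy condition} and the \emph{recoverability
condition} are
\[
I(W,S;Q_n,X)=0\quad(n\in[N]),\qquad
H(X_W\mid A_{[N]},Q_{[N]},X_S,W,S)=0 .
\]
As in~\cite{CWJ}, the privacy condition includes the messages, since the
servers know them. It agrees with the condition $I(W,S;Q_n)=0$ of~\cite{EH}
when the queries do not depend on message contents, which is the case for the
scheme of~\cite{EH} and for ours.

Following~\cite{EH}, the \emph{rate} is $H(X_W)/\sum_nH(A_n\mid Q_n)$, and the
\emph{capacity} is the largest rate for the given $N,K,M,L,q$. This maximum is
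attained (see Section~\ref{sec:converse}), and by~\cite{CWJ} it is at most
\[
R=\frac{N-1}{N-N^{-d}} .
\]
We call $L$ \emph{admissible} if the capacity equals $R$, and we denote the
least admissible length by $L^*$. Our goal is to describe the admissible
lengths.

\section{Main Results}
Let
\[
\varphi(y):=y^M(2My-M-1).
\]
Since $\varphi'(y)=M(M+1)y^{M-1}(2y-1)$, this function increases from
$-2^{-M}$ to $M-1$ on $[1/2,1]$. Hence, for $2\leq N\leq M$, there is a unique
$\delta_0\in(1/2,1)$ with $1+\varphi(\delta_0)=M/N$.

\begin{theorem}\label{thm:growth}
Fix $q$ and $2\leq N\leq M$. Then
\[
N\delta_0\ \leq\ \liminf_{K\to\infty}(L^*)^{1/K}\ \leq\
\limsup_{K\to\infty}(L^*)^{1/K}\ \leq\ \bigl\lceil N^{1-1/(M+1)}\bigr\rceil .
\]
Moreover, $N\delta_0=(N+1)/2$ if $N=M$, and $N\delta_0\geq N^{1-2/M}$ if $N<M$.
\end{theorem}

For example, take $N=10$. For $M\leq9$, nine symbols suffice for every $K$
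by~\cite{EH}. For $M=10$ one needs at least $5.5^{K-o(K)}$ symbols, and for
$M=20$ the base of the exponential lies between $8.7$ and $9$.

The next two theorems hold for all parameters, with no asymptotics. Put
\[
s:=1+\frac{(N-1)^3}{M+(N-1)(N-2)},\qquad
a:=\bigl\lceil N^{M/(M+1)}\bigr\rceil,\qquad b:=\lceil\log_qK\rceil .
\]
Note that $s<N$ if and only if $N\leq M$.

\begin{theorem}\label{thm:converse}
If $L$ is admissible, then
\begin{equation}\label{eq:semigroup}
\Lambda=\alpha N^d+\beta(N-1)\quad\text{for some integers }\alpha,\beta\geq0 .
\end{equation}
If in addition $N-1\mid\Lambda$, then $\Lambda\geq(N-1)(N/s)^d$.
\end{theorem}

\begin{theorem}\label{thm:scheme}
Every positive $L=b\bigl(\alpha N^d+\beta(N-1)a^d\bigr)$ with integers
$\alpha,\beta\geq0$ is admissible, and the rate $R$ is attained with
$\F_q$-linear answers.
\end{theorem}

\begin{corollary}\label{cor:exact}
The following hold.
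\begin{enumerate}
\item[(i)] For prime $q$, the length $L=N-1$ is admissible if and only if
$N\geq M+1$.
\item[(ii)] Let $N\geq M+1$. If $\Lambda<N^d$, then $L$ is admissible if and
only if $N-1\mid\Lambda$. If $p\geq K$, then $L$ is admissible if and only
if~\eqref{eq:semigroup} holds.
\item[(iii)] For prime $q\geq K$, we have $L^*=N^d$ whenever
$(N-1)(N/s)^d>N^d-1$. This includes the case $d=1$, $N\leq M$, and the case
$d\leq M\ln(N-1)/(N-1)^3$.
\end{enumerate}
\end{corollary}

\begin{proof}
All necessity statements follow from Theorem~\ref{thm:converse}. For
sufficiency, view the messages as vectors in $\F_p^\Lambda$, and run
independent copies of the schemes of~\cite{EH} and Theorem~\ref{thm:scheme} on
disjoint parts of them. In the last case of (iii), $\ln s\leq(N-1)^3/M$ gives
$s^d\leq N-1$.
\end{proof}

The schemes start from an ordinary PIR scheme for the $K-M$ unknown messages
and use exterior powers to hide which messages these are. For the converse, we
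regard the conditional entropies of an answer as functions of the query. At
rate $R$ they take integer values, so a short message length forces their
normalized second moments to be large. They also obey orthogonality relations
indexed by $M$-intersecting families of sets, and for $N\leq M$ these force
the second moments to be small.

\begin{remark}
For schemes with $\F_q$-linear answers, the converse bounds hold with $L$ in
place of $\Lambda$. Indeed, the conditional entropies are then integers in
$q$-ary units, and the same proofs apply in those units. Thus the lower bound
of Theorem~\ref{thm:growth} holds for linear schemes even if $q$ grows with
$K$.
\end{remark}

\begin{remark}
Extracting equality conditions from the capacity converse is the method
of~\cite{TSC,ZX}. The sums in our first scheme are those of~\cite{SJlength},
and our second scheme randomizes supports in the manner of~\cite{TSC,EH}. The
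linear dependencies that we express by wedge products are of the kind used in
private computation~\cite{SJPC}, which Kazemi \emph{et al.}~\cite{KKHS}
combined with Reed--Solomon codes to hide coded side information. The families
in Lemma~\ref{lem:families} are those of Frankl~\cite{Frankl} and of the
Ahlswede--Khachatrian theorem~\cite{AK}, and our use of orthogonality is in
the spirit of~\cite{Lovasz,Friedgut}. The condition $N\geq M+1$ is exactly the
range in which the sets containing $M$ fixed points form a heaviest
$M$-intersecting family under the $1/N$-biased measure~\cite{AK,Friedgut},
although our proofs do not use this fact.
\end{remark}

\begin{remark}
Our results concern attaining $R$ exactly. The scheme of~\cite{TSC}, which
ignores the side information, comes within $O(N^{-d})$ of $R$ at $L=N-1$. We
do not determine the capacity at inadmissible lengths, or the exact base in
Theorem~\ref{thm:growth}.
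\end{remark}

\section{Two New PIR-PSI Schemes}\label{sec:schemes}
In this section, we prove Theorem~\ref{thm:scheme}. An example is given in
Appendix~\ref{app:example}. Let $F=\F_{q^b}$, so that $|F|\geq K$, and view
each message as a vector in $F^{L'}$ with $L'=L/b$. Scheme~1 has $L'=N^d$, and
Scheme~2 has $L'=(N-1)a^d$. The other lengths in the theorem are obtained by
running independent copies on disjoint parts of the messages. We write
$S^c=[K]\setminus S$ and $U=S^c\setminus\{W\}$.

\smallskip
\textbf{Templates:}
Fix Vandermonde vectors $f_1,\dots,f_K\in F^{d+1}$, any $d+1$ of which form a
basis. A \emph{template} is a pair $(c,B)$, where $c=(c_1,\dots,c_{d+1})$ is a
vector of nonnegative integers and $B\subseteq[K]$. It specifies a vector
space and $K$ subspaces:
\[
E=\bigoplus_{j=1}^{d+1}\Bigl({\textstyle\bigwedge^{j}}F^{d+1}\Bigr)^{\oplus c_j},
\qquad
E_i=\begin{cases}
\bigoplus_{j=1}^{d+1}\bigl(f_i\wedge\bigwedge^{j-1}F^{d+1}\bigr)^{\oplus c_j},
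 & i\notin B,\\[2pt]
E, & i\in B.
\end{cases}
\]
These spaces do not depend on $S$. For every $S$, the vectors $f_i$,
$i\in S^c$, form a basis of $F^{d+1}$. So $E$ has a basis consisting of
$c_{|Y|}$ copies of $\bigwedge_{i\in Y}f_i$ for each nonempty
$Y\subseteq S^c$. We give each such basis vector the \emph{label}
$Y\cup(B\setminus S)$. Then
\begin{equation}\label{eq:labels}
E_i\text{ is spanned by the basis vectors whose labels contain }i
\qquad(i\in S^c).
\end{equation}

\smallskip
\textbf{Query Generation:}
The user draws independent uniform invertible $L'\times L'$ matrices $P_i$
over $F$, $i\in S^c$. The \emph{sub-packets} of $X_i$ are the coordinates of
$P_iX_i$. A \emph{sum with support} $Y\subseteq S^c$ is a sum of one
sub-packet of each $X_i$, $i\in Y$. A \emph{fresh} sub-packet is the next one
not yet used. The user forms $N$ lists of sums and assigns a template to each.

\emph{Scheme 1.} Put $c^{(1)}_1=1$, $c^{(n)}_1=0$ for $n\in[2:N]$, and
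$c^{(n)}_{j+1}=\sum_{m\neq n}c^{(m)}_j$. Then
$\sum_nc^{(n)}_j=(N-1)^{j-1}$. For each nonempty $Y\subseteq U$, list
$n\in[N]$ receives $c^{(n)}_{|Y|}$ sums of fresh sub-packets with support $Y$.
Each of these sums is also placed in each of the other $N-1$ lists, every time
with a fresh sub-packet of $X_W$ added. Finally, list~$1$ receives one fresh
sub-packet of $X_W$ on its own. This uses $\sum_{j=0}^d\binom dj(N-1)^j=N^d$
sub-packets of $X_W$ and $N^{d-1}$ of each interference message. List $n$ is
assigned the template $(c^{(n)},\emptyset)$.

\emph{Scheme 2.} Note that $2\leq a\leq N$, and put $\theta=a/N$. For
$I\subseteq[K]$, let $\nu_I$ be the law of a random subset of $I$ that omits
each element independently with probability $\theta$. Since $a^{M+1}\geq N^M$,
we have $\nu_S(\emptyset)=\theta^M\geq1/a$. Hence there is a probability law
$\nu_S'$ with
\begin{equation}\label{eq:mixture}
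\nu_S=\tfrac1a\,\mathbf 1_{\emptyset}+\tfrac{a-1}{a}\,\nu_S',
\end{equation}
where $\mathbf 1_\emptyset$ is the point mass at the empty set.

The user draws $B_U\sim\nu_U$. For each $y\in\Z_a^U$, it forms a sum $\xi_y$
of fresh sub-packets with support $B_U\cup\supp(y)$. The lists are indexed by
$n\in[0:N-1]$. The sum $\xi_y$ is placed in the list whose index is the
residue of $\sum_iy_i$ in $[0:a-1]$. It is also placed in each of the other
$N-1$ lists, every time with a fresh sub-packet of $X_W$ added. An empty sum
arises only for $B_U=\emptyset$, $y=0$, $n=0$, and it is dropped. This uses
$(N-1)a^d$ sub-packets of $X_W$ and at most $a^d$ of each interference
message.

Let $c^0_j$ be the number of $j$-tuples of nonzero elements of $\Z_a$ with sum
zero, and let $c^1_j$ be the number with a prescribed nonzero sum. The latter
does not depend on the prescribed value, by induction from
$c^1_{j+1}=c^0_j+(a-2)c^1_j$. List $n$ is assigned the template
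\[
\begin{array}{lll}
(c^0,\emptyset) & & \text{if }n=0,\ B_U=\emptyset,\\
(c^1,B'), & B'\sim\nu'_S, & \text{if }1\leq n<a,\ B_U=\emptyset,\\
(c^1,B_U\cup B'), & B'\sim\nu_S, & \text{if }n<a,\ B_U\neq\emptyset,\\
(c^1,B_U\cup\{W\}\cup B'), & B'\sim\nu_S, & \text{if }n\geq a .
\end{array}
\]

\begin{lemma}\label{lem:match}
In both schemes, the multiset of supports of each list equals the multiset of
labels of its template.
\end{lemma}

For each list, the user matches every sum with a basis vector of $E$ whose
label is the support of that sum. For $i\in S^c$, it defines a linear map
$G_i:F^{L'}\to E_i$ as follows. The coefficient of a basis vector in $G_iX_i$
is the sub-packet of $X_i$ in the matching sum, or zero if there is none. No
sub-packet occurs twice in a list, so $G_i$ is onto $E_i$
by~\eqref{eq:labels}. For $i\in S$, the user draws an independent uniform
surjection $G_i:F^{L'}\to E_i$. Such surjections exist: in Scheme~1 all the
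$E_i$ of a template have the same dimension, and in Scheme~2
$\dim E\leq a^d\leq L'$.

The query for the list is $(c,B,G_1,\dots,G_K)$. The $N$ queries are sent to
the servers in a uniformly random order.

\begin{lemma}\label{lem:privacy}
Both schemes satisfy the privacy condition.
\end{lemma}

Lemmas~\ref{lem:match} and~\ref{lem:privacy} are proved in
Section~\ref{sec:proofs}.

\smallskip
\textbf{Answer Generation:}
The server returns $\sum_{i\in[K]}G_iX_i\in E$. The user subtracts
$\sum_{i\in S}G_iX_i$ and expands the result in the basis associated with $S$.
The coefficients are the sums in the list. Every sub-packet of $X_W$ is either
one of these sums or the difference of two sums from different lists. Thus the
user obtains $P_WX_W$, and the recoverability condition holds.

\smallskip
\textbf{Rate Calculation:}
Given the query, the answer is uniform on $E$, and $\dim E$ is the length of
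the list. In Scheme~1, the lists have total length
$N^d+(N^d-1)/(N-1)=N^d/R$. In Scheme~2, their expected total length is
$Na^d-\theta^d=a^d(N-N^{-d})=(N-1)a^d/R$. Both rates therefore equal $R$.

\section{Converse Bounds}\label{sec:converse}
In this section, we derive Theorems~\ref{thm:growth} and~\ref{thm:converse}
from five lemmas. Lemma~\ref{lem:integer} is proved in
Appendix~\ref{app:proofs}, and the others in Section~\ref{sec:proofs}.
Logarithms are to base $p$, and $\ell:=\Lambda/(N-1)$.

\smallskip
\textbf{Normal Form:}
By privacy, the law of $Q_n$ given $(W,S,X)$ does not depend on $(W,S)$. It
depends on $X$ only through $X_S$, and every index is omitted by some $S$. So
it does not depend on $X$ either.

Replace each query by the partition of the message space that its answer
induces, and permute the servers uniformly at random. This preserves privacy,
recoverability, and the rate. A scheme is now given by
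\begin{itemize}
\item a law $\mu$ on the finite set of such partitions, and
\item for each $(W,S,x_S)$, a law on $N$-tuples of partitions whose marginals
all equal $\mu$, supported on tuples whose answers determine $X_W$ when
$X_S=x_S$.
\end{itemize}
These data form a polytope on which the download is linear, so the capacity is
attained.

Fix a scheme of rate $R$ in this form, and let $\cQ$ be the support of $\mu$.
We call a tuple of positive probability a \emph{$(W,S,x_S)$-tuple}. For every
$(W,S,x_S)$, every $Q\in\cQ$ is the first entry of some such tuple. For a
fixed $Q\in\cQ$, let $A_Q=A_Q(X)$ be its answer, and put
\[
h_Q(T):=H(A_Q\mid X_T),\qquad
\iota_Q(T;x):=-\log\Pb\bigl(A_Q=A_Q(x)\mid X_T=x_T\bigr).
\]

\begin{lemma}\label{lem:equality}
For every $Q\in\cQ$ and every $M$-subset $S$, the answer $A_Q$ is independent
of $X_S$. Further, let $S\subseteq T$ and $W\notin T$, let $x$ be any
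realization of the messages, and let $(Q_1,\dots,Q_N)$ be a
$(W,S,x_S)$-tuple. Then $A_{Q_1},\dots,A_{Q_N}$ are mutually independent given
$X_T=x_T$, and
\begin{equation}\label{eq:pointwise}
\sum_{n=1}^N\iota_{Q_n}(T;x)=\Lambda+\iota_{Q_m}(T\cup\{W\};x)
\qquad(m\in[N]).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:integer}
For $Q\in\cQ$ and $|T|\geq M+1$, the number $h_Q(T)$ is an integer, and
$\iota_Q(T;x)=h_Q(T)$ for every $x$.
\end{lemma}

\smallskip
\textbf{Second Moments:}
For $|T|\geq M$, define a function on $\cQ$ by
\[
\zeta_T(Q):=N^{K-|T|}\bigl(1-h_Q(T)/\ell\bigr).
\]
Then $\zeta_{[K]}=1$. By Lemma~\ref{lem:equality}, $\zeta_S$ is the same
function for all $M$-subsets $S$, and we denote it by $\zeta_0$. For
$V\subseteq[K]$ with $|V|\geq M+1$, define the positive semidefinite form
\[
\langle f,g\rangle_V:=\sum_{Q:\,\zeta_V(Q)>0}\mu(Q)\,
\frac{f(Q)g(Q)}{\zeta_V(Q)},\qquad \|f\|_V^2:=\langle f,f\rangle_V .
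\]
For $M+1\leq t\leq v\leq K$, let $\rho(t,v)$ be the average of
$\|\zeta_T\|_V^2$ over all $T\subseteq V$ with $|T|=t$ and $|V|=v$.

\begin{lemma}\label{lem:moments}
The functions $\zeta_T$ have the following properties.
\begin{enumerate}
\item[(a)] For $|T|\geq M+1$, we have $\zeta_T\geq0$ and $\Ex_\mu\zeta_T=1$.
\item[(b)] For $|T|=M+1$, we have $-N(N-2)\zeta_T\leq\zeta_0\leq N\zeta_T$.
\item[(c)] If $T,T'\subseteq V$ and $|T\cap T'|\geq M$, then
$\langle\zeta_T,\zeta_{T'}\rangle_V=\|\zeta_{T\cup T'}\|_V^2$.
\item[(d)] For $M+1\leq t\leq v<K$, we have $\rho(t+1,v+1)\leq\rho(t,v)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:onestep}
For $M+2\leq v\leq K$, we have $\rho(M+1,v)\leq s\,\rho(M+2,v)$.
\end{lemma}

\begin{lemma}\label{lem:manysteps}
Let $N\leq M$ and $1/2<\delta<\delta_0$. There is a constant
$C=C(N,M,\delta)\geq1$, and for each $j\geq1$ there is
$v_0=v_0(N,M,\delta,j)\geq M+1+j$, such that
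\[
\rho(M+1,v)\leq C\delta^{-j}\rho(M+1+j,v)\qquad(v_0\leq v\leq K).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $|T|=M+1$, and put $Z(Q)=\ell-h_Q(T)=\ell N^{-d}\zeta_T(Q)$. By
Lemmas~\ref{lem:integer} and~\ref{lem:moments}(a), $Z$ is nonnegative, takes
values in $\ell+\Z$, and has mean $\ell N^{-d}$.

Let $\alpha$ be the remainder of $\Lambda$ modulo $N-1$. Then
$Z\geq\alpha/(N-1)$, and taking means gives $\Lambda\geq\alpha N^d$. Since
$N^d\equiv1\pmod{N-1}$, this proves~\eqref{eq:semigroup}.

If $\alpha=0$, then $Z$ is an integer, so $Z^2\geq Z$ and
$\Ex_\mu\zeta_T^2\geq N^d/\ell$. Averaging over $T$, we obtain
\begin{equation}\label{eq:length}
\Lambda\geq\frac{(N-1)N^d}{\rho(M+1,K)}\quad\text{if }N-1\mid\Lambda,
\qquad\qquad \Lambda\geq N^d\quad\text{otherwise}.
\end{equation}
Lemmas~\ref{lem:onestep} and~\ref{lem:moments}(d) give
$\rho(M+1,v)\leq s\,\rho(M+1,v-1)$. As $\rho(M+1,M+1)=1$, it follows that
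\begin{equation}\label{eq:rhobound}
\rho(M+1,v)\leq s^{v-M-1}.
\end{equation}
Taking $v=K$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Theorem~\ref{thm:scheme} gives $L^*\leq b(N-1)a^d$, which yields the upper
bound.

For the lower bound, fix $\delta\in(1/2,\delta_0)$ and $j\geq1$. By
Lemmas~\ref{lem:manysteps} and~\ref{lem:moments}(d),
$\rho(M+1,v)\leq C\delta^{-j}\rho(M+1,v-j)$ for $v\geq v_0$. Iterating until
$v<v_0$ and then using~\eqref{eq:rhobound} gives
\[
\rho(M+1,K)\leq s^{v_0}C^{K/j}\delta^{-K}.
\]
The constants depend neither on $K$ nor on the scheme. By~\eqref{eq:length},
$\liminf(L^*)^{1/K}\geq N\delta C^{-1/j}$. Now let $j\to\infty$, and then let
$\delta\to\delta_0$.

If $N=M$, then $\varphi(\delta_0)=0$, so $\delta_0=(M+1)/(2M)$. If $N<M$, then
$\varphi(y)\leq(M-1)y^M$ gives
\[
\delta_0^M\geq\frac{M-N}{N(M-1)}\geq\frac1{N^2},
\]
where the last step uses $N(M-N)-(M-1)=(N-1)(M-N-1)\geq0$.
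\end{proof}

\section{Proofs of Lemmas~\ref{lem:match}--\ref{lem:equality}
and~\ref{lem:moments}--\ref{lem:manysteps}}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:match}}
In Scheme~1, list $n$ contains $c^{(n)}_1$ sums with support $\{W\}$. For
nonempty $Y\subseteq U$, it contains $c^{(n)}_{|Y|}$ sums with support $Y$ and
$\sum_{m\neq n}c^{(m)}_{|Y|}=c^{(n)}_{|Y|+1}$ sums with support $Y\cup\{W\}$.
These are the required multiplicities.

In Scheme~2, first let $n<a$. Extend each $y\in\Z_a^U$ by
$y_W=n-\sum_{i\in U}y_i$. The supports in list $n$ are then the nonempty sets
$B_U\cup\supp(y)$, as $y$ ranges over the vectors in $\Z_a^{S^c}$ with sum
$n$. For $B_U=\emptyset$, the claim follows from the definitions of $c^0$ and
$c^1$. For $B_U\neq\emptyset$, adding $1-n$ to one fixed coordinate in $B_U$
changes the sum to $1$ and leaves $B_U\cup\supp(y)$ unchanged, so the claim
follows again.

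For $n\geq a$, extend $y$ by $y_W=1-\sum_{i\in U}y_i$. The supports are
$B_U\cup\{W\}\cup\supp(y)$, as $y$ ranges over the vectors with sum $1$. These
are the labels of the template.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:privacy}}
Fix $(W,S)$ and a server, and condition on $B_U$ (in Scheme~2), on the index
of the list sent to that server, and on its template. For $i\in S^c$, the map
$G_i$ is a fixed surjection onto $E_i$ composed with $P_i$. Invertible
matrices act transitively on such surjections. Hence $G_1,\dots,G_K$ are
independent uniform surjections onto $E_1,\dots,E_K$. It remains to show that
the law of the template does not depend on $(W,S)$. This is clear in Scheme~1.

In Scheme~2, the list index $n$ is uniform and independent of $B_U$, and
$W\notin B$ exactly when $n<a$. Thus $B\setminus S\sim\nu_{S^c}$. Given any
nonempty value of $B\setminus S$, we have $B\cap S\sim\nu_S$. Given
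$B\setminus S=\emptyset$, the index $n$ is uniform on $[0:a-1]$, and
$B\cap S\sim\nu_S$ by~\eqref{eq:mixture}. Therefore $B\sim\nu_{[K]}$. Finally,
$c^0$ occurs only together with $B=\emptyset$, and it has probability
$\theta^d/N$. These facts determine the law of $(c,B)$, and none of them
involves $(W,S)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:equality}}
For a $(W,S,x_S)$-tuple, write $A=(A_{Q_1},\dots,A_{Q_N})$. By recoverability,
for each $m\in[N]$,
\begin{align}
\sum_nH(A_{Q_n}\mid X_T=x_T)&\geq H(A\mid X_T=x_T)\label{eq:ineq1}\\
&=\Lambda+H(A\mid X_W,X_T=x_T)\nonumber\\
&\geq\Lambda+H(A_{Q_m}\mid X_W,X_T=x_T).\label{eq:ineq2}
\end{align}
Average over the tuple and over $x_T$. With $\bar h(T)=\Ex_\mu h_Q(T)$, this
gives $N\bar h(T)\geq\Lambda+\bar h(T\cup\{W\})$. For $|T|\geq M$, put
$\epsilon(T)=\bar h(T)-\ell(1-N^{|T|-K})$. Then
\[
N\epsilon(T)\geq\epsilon(T\cup\{W\}),\qquad\epsilon([K])=0,
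\]
and so $\epsilon\geq0$.

The rate is $\Lambda/(N\bar h(\emptyset))=R$, which means that
$\bar h(\emptyset)=\ell(1-N^{M-K})$. Since $h_Q(S)\leq h_Q(\emptyset)$, we get
$\epsilon(S)=0$ and $h_Q(S)=h_Q(\emptyset)$ for all $Q$ and $S$. This is the
first assertion.

It follows that $\epsilon$ vanishes identically, so~\eqref{eq:ineq1}
and~\eqref{eq:ineq2} are always equalities. Equality in~\eqref{eq:ineq1} is
the asserted independence. Equality in~\eqref{eq:ineq2} says that $A_{Q_m}$
determines $A$ once $x_T$ and $x_W$ are given. Hence
\begin{align*}
\prod_n\Pb\bigl(A_{Q_n}=A_{Q_n}(x)\mid x_T\bigr)
&=\Pb\bigl(A=A(x),\,X_W=x_W\mid x_T\bigr)\\
&=p^{-\Lambda}\,\Pb\bigl(A_{Q_m}=A_{Q_m}(x)\mid x_T,x_W\bigr),
\end{align*}
which is~\eqref{eq:pointwise}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:moments}}
Call a $(W,S,0)$-tuple simply a \emph{$(W,S)$-tuple}. For such a tuple,
average~\eqref{eq:pointwise} over all $x$ with $x_S=0$. The average of
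$\iota_Q(T;x)$ is $h_Q(T)$, by Lemma~\ref{lem:integer} if $|T|>M$, and by the
independence of $A_Q$ and $X_S$ if $T=S$. Thus
$\sum_nh_{Q_n}(T)=\Lambda+h_{Q_m}(T\cup\{W\})$, that is,
\begin{equation}\label{eq:average}
\frac1N\sum_{n=1}^N\zeta_T(Q_n)=\zeta_{T\cup\{W\}}(Q_m)
\qquad(S\subseteq T,\ W\notin T,\ m\in[N]).
\end{equation}
In particular, if $T'\supseteq S\cup\{W\}$, then $\zeta_{T'}$ takes the same
value at all entries of a $(W,S)$-tuple. Since conditioning reduces entropy,
we also have
\begin{equation}\label{eq:monotone}
\zeta_T\leq N\zeta_{T\cup\{W\}} .
\end{equation}

(a) By~\eqref{eq:average} and~\eqref{eq:monotone},
$\zeta_{T\cup\{W\}}\leq N\zeta_{T\cup\{W\}}$, which gives nonnegativity.
Taking means in~\eqref{eq:average} gives
$\Ex_\mu\zeta_T=\Ex_\mu\zeta_{[K]}=1$.

(b) The upper bound is~\eqref{eq:monotone}. For the lower bound, write
$T=S\cup\{W\}$. On a $(W,S)$-tuple,
\[
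\zeta_0(Q_1)=N\zeta_T(Q_1)-\sum_{n\geq2}\zeta_0(Q_n)
\geq\bigl(N-N(N-1)\bigr)\zeta_T(Q_1).
\]

(c) Choose $S\subseteq T\cap T'$. If $W\in T'\setminus T$, then $\zeta_{T'}$
and $\zeta_V$ are constant on each $(W,S)$-tuple. Averaging over the tuples
and using~\eqref{eq:average} gives
$\langle\zeta_T,\zeta_{T'}\rangle_V
=\langle\zeta_{T\cup\{W\}},\zeta_{T'}\rangle_V$. By repeating this step, we
enlarge first $T$ and then $T'$ to $T\cup T'$.

(d) Let $S\subset T\subseteq V$ and $W\notin V$. By (a)
and~\eqref{eq:monotone}, $\zeta_T$ vanishes wherever $\zeta_V$ does. With the
convention $0/0=0$, the Cauchy--Schwarz inequality and~\eqref{eq:average}
give, on each $(W,S)$-tuple,
\[
\frac{\zeta_{T\cup\{W\}}(Q_1)^2}{\zeta_{V\cup\{W\}}(Q_1)}
\leq\frac1N\sum_{n=1}^N\frac{\zeta_T(Q_n)^2}{\zeta_V(Q_n)} .
\]
Average over the tuple, and then over $(T,V,W)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:onestep}}
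Fix $T\subseteq V$ with $|T|=M+2$, and omit the subscript $V$. Put
$\tau=\|\zeta_T\|^2$ and $\sigma_i=\|\zeta_{T\setminus\{i\}}\|^2$ for
$i\in T$, and let $\sigma$ be the average of the $\sigma_i$.

By Lemma~\ref{lem:moments}(c), the vectors $\zeta_T$ and
$\zeta_{T\setminus\{i\}}-\zeta_T$, $i\in T$, are pairwise orthogonal, and the
inner product of each with $\zeta_0$ equals its own squared norm. Bessel's
inequality gives
\[
\|\zeta_0\|^2\geq\tau+(M+2)(\sigma-\tau).
\]
For distinct $i,j\in T$, Lemma~\ref{lem:moments}(b) gives
\[
\bigl\langle N\zeta_{T\setminus\{i\}}-\zeta_0,\
\zeta_0+N(N-2)\zeta_{T\setminus\{j\}}\bigr\rangle\geq0 .
\]
Expanding, we get $\|\zeta_0\|^2\leq N\sigma_i+N^2(N-2)\tau-N(N-2)\sigma_j$.
Averaging over $i$ and $j$ yields
\[
\|\zeta_0\|^2\leq N^2(N-2)\tau-N(N-3)\sigma .
\]
Together, the two bounds on $\|\zeta_0\|^2$ give
\[
\bigl(M+(N-1)(N-2)\bigr)(\sigma-\tau)\leq(N-1)^3\tau ,
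\]
that is, $\sigma\leq s\tau$. Now average over $T$ and $V$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:manysteps}}
Fix $V$ with $|V|=v$, and omit the subscript $V$. In this proof, $D$ ranges
over the subsets of $V$ with $|D|\geq M+1$, and
\[
\pi_D:=\binom{|D|}{M+1}\Big/\binom{v}{M+1}.
\]
A family of such sets is \emph{$M$-intersecting} if any two members share at
least $M$ elements. We use the following lemma, which is proved in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:families}
Let $2\leq N\leq M$ and $1/2<\delta<\delta_0$. There are $\Gamma>N$ and
$\gamma>0$ such that, for all large $v$, there is a random $M$-intersecting
family $\cF$ for which $\Gamma_D:=\Pb(D\in\cF)/\pi_D$ satisfies
$\Gamma_D\geq\gamma$ for all $D$, and $\Gamma_D\geq\Gamma$ whenever
$|D|\leq\delta v$.
\end{lemma}

Define
\[
u_D:=\sum_{D\subseteq T\subseteq V}(-1)^{|T\setminus D|}\zeta_T,
\qquad\text{so that}\qquad
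\zeta_T=\sum_{T\subseteq D\subseteq V}u_D\quad(|T|\geq M+1).
\]
If $D\neq D'$ and $|D\cap D'|\geq M$, then $\langle u_D,u_{D'}\rangle=0$. To
see this, assume by symmetry that there is $i\in D'\setminus D$. For each $T'$
with $D'\subseteq T'\subseteq V$, the terms $T\not\ni i$ and $T\cup\{i\}$ of
$\langle u_D,\zeta_{T'}\rangle$ cancel by Lemma~\ref{lem:moments}(c).

Consequently, $\|\zeta_T\|^2=\sum_{D\supseteq T}\|u_D\|^2$. Put
$m_D=\pi_D\|u_D\|^2$, and let $\kappa_j$ be the average of $\|\zeta_T\|^2$
over the $(M+1+j)$-subsets $T$ of $V$. Then
\begin{equation}\label{eq:kappa}
\kappa_0=\sum_Dm_D,\qquad
\kappa_j=\sum_{|D|\geq M+1+j}m_D\prod_{i=1}^{j}\frac{|D|-M-i}{v-M-i}.
\end{equation}

Let $\bar\zeta$ be the average of $\zeta_T$ over the $(M+1)$-subsets of $V$.
We bound its norm from both sides. By Lemma~\ref{lem:moments}(a)--(c), we have
$\bar\zeta\geq0$ and $\zeta_0\leq N\bar\zeta$, and therefore
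\begin{equation}\label{eq:lower}
\kappa_0=\langle\zeta_0,\bar\zeta\rangle\leq N\|\bar\zeta\|^2 .
\end{equation}
On the other hand,
\[
\bar\zeta=\sum_D\pi_Du_D=\Ex_{\cF}\sum_{D\in\cF}\frac{u_D}{\Gamma_D}.
\]
The vectors $u_D$, $D\in\cF$, are pairwise orthogonal. By convexity of the
squared norm,
\begin{equation}\label{eq:upper}
\|\bar\zeta\|^2\leq\Ex_{\cF}\sum_{D\in\cF}\frac{\|u_D\|^2}{\Gamma_D^2}
=\sum_D\frac{m_D}{\Gamma_D}
\leq\frac{\kappa_0}{\Gamma}+\frac1\gamma\sum_{|D|>\delta v}m_D .
\end{equation}
Comparing~\eqref{eq:lower} and~\eqref{eq:upper} gives
\[
\sum_{|D|>\delta v}m_D\geq\gamma\Bigl(\frac1N-\frac1\Gamma\Bigr)\kappa_0 .
\]
For fixed $j$ and large $v$, every $D$ with $|D|>\delta v$ appears in the sum
for $\kappa_j$ in~\eqref{eq:kappa}, with a product that is at least
$\delta^j/2$. Hence
$\kappa_j\geq\frac\gamma2(\frac1N-\frac1\Gamma)\delta^j\kappa_0$. Averaging
over $V$ proves the lemma.\hfill$\square$

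\appendices

\section{An Illustrative Example}\label{app:example}
Let $N=M=2$, $K=4$, and $q=5$, so that $d=b=1$. Scheme~1 has $L=2$, with
$c^{(1)}=(1,0)$ and $c^{(2)}=(0,1)$. Take $f_i=(1,i)$. The first template has
$E=\F_5^2$, with $E_i$ spanned by $f_i$. The second has $E_i=E\cong\F_5$. The
two answers are therefore
\[
\Bigl(\sum_{i=1}^4g_i(X_i),\ \sum_{i=1}^4i\,g_i(X_i)\Bigr)
\qquad\text{and}\qquad\sum_{i=1}^4g_i'(X_i),
\]
where the $g_i$ and $g_i'$ are nonzero linear forms on $\F_5^2$.

Suppose that $W=1$ and $S=\{3,4\}$. The user draws a uniform basis
$(g_1,g_1')$ of the linear forms, a uniform nonzero form $g_2=g_2'$, and
uniform nonzero forms $g_3,g_3',g_4,g_4'$, all independently. Each server sees
four independent uniform nonzero forms, as it would for any other $(W,S)$.

After the side information is removed, the first answer gives $g_1(X_1)$ and
$g_2(X_2)$, and the second gives $g_1'(X_1)+g_2(X_2)$. The user thus recovers
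both symbols of $X_1$ from three downloaded symbols, and the rate is $2/3=R$.
Here $s=3/2$, so Theorem~\ref{thm:converse} requires $L\geq4/3$. Hence
$L^*=2$, whereas the scheme of~\cite{CWJ} uses $L=16$.

\section{Proofs of Lemmas~\ref{lem:integer} and~\ref{lem:families}}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:integer}}
Since $h_Q(T)$ is the mean of $\iota_Q(T;X)$, it suffices to show that
$\iota_Q(T;x)$ is an integer that does not depend on $x$. We use downward
induction on $t=|T|$. For $t=K$, it is zero. Let $M+1\leq t<K$, and assume the
claim for all queries and all sets of size $t+1$.

\emph{Step 1: For all $Q$ and all $T$ of size $t$, $\iota_Q(T;x)$ is an
integer that depends on $x$ only through $x_T$.}
Fix $x_T$. Choose $S\subset T$, $W\notin T$, and a $(W,S,x_S)$-tuple with
$Q_1=Q$. Given $X_T=x_T$, the variable $\iota_{Q_n}(T;X)$ is a function of
$A_{Q_n}$, so these $N$ variables are independent by
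Lemma~\ref{lem:equality}. Their sum is a constant integer,
by~\eqref{eq:pointwise} and the induction hypothesis. Their variances
therefore add up to zero, and each of them is constant.

Moreover, $p^{\Lambda(K-t)-\iota_{Q_n}(T;x)}$ counts realizations of the
messages outside $T$, so it is a positive integer. The product of these $N$
integers is a power of the prime $p$. Hence each is a power of $p$, and
$\iota_Q(T;x)$ is an integer.

\emph{Step 2: For $j\in T$, $\iota_Q(T;x)$ does not depend on $x_j$.}
Let $T_0=T\setminus\{j\}$, and condition throughout on $X_{T_0}=x_{T_0}$.
Choose an $M$-subset $S\subseteq T_0$ and $W\notin T$. For $Q\in\cQ$, put
\[
\phi_Q=\iota_Q(T_0;X),\qquad\psi_Q=\Ex[\phi_Q\mid X_j].
\]
Note that $\phi_Q$ is a function of $A_Q$.

Consider a $(W,S,x_S)$-tuple. By Lemma~\ref{lem:equality}, applied to $T_0$
and to $T$, the variables $\phi_{Q_n}$ are independent, and they remain
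independent given $X_j$. Thus, for $n\neq m$,
\[
\Ex[\psi_{Q_n}\psi_{Q_m}]=\Ex[\phi_{Q_n}\phi_{Q_m}]
=\Ex[\psi_{Q_n}]\,\Ex[\psi_{Q_m}].
\]
By~\eqref{eq:pointwise},
$\sum_n\phi_{Q_n}=\Lambda+\iota_{Q_1}(T_0\cup\{W\};X)$. By Step~1, this is a
function of $X_W$, and so it is independent of $X_j$. Hence $\sum_n\psi_{Q_n}$
is constant. As its terms are uncorrelated, each is constant. Every query
occurs in such a tuple, so $\psi_Q$ is constant for every $Q\in\cQ$.

Now take $j$ as the demand, and consider a $(j,S,x_S)$-tuple with $Q_1=Q$.
By~\eqref{eq:pointwise},
\[
\Lambda+\iota_Q(T;X)=\sum_n\phi_{Q_n}.
\]
The left side is a function of $X_j$ by Step~1. Taking expectations given
$X_j$ shows that it equals $\sum_n\psi_{Q_n}$, which is constant. This
completes Step~2 and the induction.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:families}}
For $r\geq1$, let $T_r$ be a uniformly random $(M+2r)$-subset of $V$. We use
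the $M$-intersecting families
\[
\cF_r=\{D:|D\cap T_r|\geq M+r\},\qquad
\cF_\infty=\{D:|D|\geq(v+M)/2\}.
\]
We first choose weights for them in the limit $v\to\infty$, and then pass to
finite $v$.

Put $I_r=\int_0^1x^{M+r-1}(1-x)^r\,dx$. The integral formula for a binomial
tail reads
\[
g_r(y):=\sum_{i=M+r}^{M+2r}\binom{M+2r}{i}y^i(1-y)^{M+2r-i}
=\frac1{I_r}\int_0^yx^{M+r-1}(1-x)^r\,dx .
\]
Let $C_{r-1}=\frac1r\binom{2r-2}{r-1}$ denote the Catalan numbers, and define
\[
\Gamma':=\frac{M}{1+\varphi(\delta)},\qquad
w_r:=\Gamma'(M+1)\,C_{r-1}I_r .
\]
Since $\delta<\delta_0$, we have $\Gamma'>N$. For $0\leq x\leq1$, the Catalan
generating function gives
\[
\sum_{r\geq1}C_{r-1}x^r(1-x)^r=\frac{1-\sqrt{1-4x(1-x)}}2=\min\{x,1-x\}.
\]
By monotone convergence,
\[
\sum_{r\geq1}w_rg_r(y)=\Gamma'J(y),\qquad
J(y):=(M+1)\int_0^yx^{M-1}\min\{x,1-x\}\,dx .
\]
For $y\leq1/2$, we have $J(y)=y^{M+1}$. For $y\geq1/2$, direct integration
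gives $J(1)-J(y)+y^{M+1}=(1+\varphi(y))/M$. Put
$w_\infty=1-\sum_rw_r=1-\Gamma'J(1)$. Since $\varphi$ is increasing on
$[1/2,1]$,
\begin{equation}\label{eq:abovehalf}
\Gamma'J(y)+w_\infty-\Gamma'y^{M+1}
=1-\frac{1+\varphi(y)}{1+\varphi(\delta)}\geq0\qquad(1/2\leq y\leq\delta).
\end{equation}
Taking $y=1/2$ shows that $w_\infty\geq0$.

Each $\tilde g_r(y):=g_r(y)/y^{M+1}$ is a polynomial that is nonnegative on
$[0,1]$. Let $\Phi=\sum_rw_r\tilde g_r$. Then $\Phi(y)=\Gamma'J(y)/y^{M+1}$
for $y>0$, and $\Phi(0)=(M+2)w_1=\Gamma'$. So $\Phi$ is continuous on $[0,1]$,
and the series converges uniformly by Dini's theorem.
Using~\eqref{eq:abovehalf}, we have
\begin{equation}\label{eq:Phi}
\Phi(y)=\Gamma'\quad(0\leq y\leq1/2),\qquad
\Phi(y)+w_\infty y^{-M-1}\geq\Gamma'\quad(1/2\leq y\leq\delta).
\end{equation}

Let $\varepsilon=(\Gamma'-N)/4$. Choose $\eta>0$ such that
$\Phi\geq\Gamma'-\varepsilon$ on $[0,1/2+\eta]$. Choose $r_0\geq1$ such that
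$\sum_{r\leq r_0}w_r\tilde g_r\geq\Phi-\varepsilon$ on $[0,1]$. For
$v\geq M+2r_0$, let $\cF$ be $\cF_r$ with probability $w_r$ for each
$r\leq r_0$. With the remaining probability, which is at least $w_\infty$, let
$\cF$ be $\cF_\infty$.

Write $y=|D|/v$, and let $(n)_i$ denote a falling factorial. For fixed $r$,
\[
\frac{\Pb(D\in\cF_r)}{\pi_D}
=\sum_{i=M+r}^{M+2r}\binom{M+2r}{i}
\frac{(|D|-M-1)_{i-M-1}\,(v-|D|)_{M+2r-i}}{(v-M-1)_{2r-1}}
=\tilde g_r(y)+O(1/v),
\]
uniformly over $M+1\leq|D|\leq v$. Hence, for large $v$, the families
$\cF_1,\dots,\cF_{r_0}$ contribute at least $\Phi(y)-2\varepsilon$ to
$\Gamma_D$. If $y\geq1/2+\eta$ and $v\geq M/(2\eta)$, then also
$D\in\cF_\infty$. Since $\pi_D\leq y^{M+1}$, this family contributes at least
$w_\infty y^{-M-1}$.

By~\eqref{eq:Phi} and the choice of $\eta$, we conclude that
$\Gamma_D\geq\Gamma:=\Gamma'-3\varepsilon>N$ whenever $y\leq\delta$. Finally,
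$\Pb(D\in\cF_1)\geq\pi_D$ for every $D$, because a uniform $(M+1)$-subset of
$T_1$ lies in $D$ with probability $\pi_D$. So we may take
$\gamma=w_1$.\hfill$\square$

\end{document}
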